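# Optimal Generalisation Bounds from the Volume of Version Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbrich, Graepel and Campbell bounded the generalisation error of the Bayesian classifier by roughly $2\ln(1/\mathrm{vol})/\ell$, where $\mathrm{vol}$ is the prior volume of version space and $\ell$ is the sample size. Later PAC–Bayesian theorems reach the constant $1$ with a draw from the posterior. We determine the best guarantee that any learner can derive from this volume, at every level of confidence. It is attained by a *sweep classifier*, which labels each input by a tempered vote based on the training examples preceding it in a fixed order of the input space. Its bound is at most half the original one whenever that is nontrivial, and the ratio tends to $1/(4\ln2)$ when the volume term dominates. Matching lower bounds give the asymptotically exact PAC sample complexity of classes of $N$ hypotheses. For small errors the classical Occam bound is optimal if the failure probability is below $N^{-0.4426\ldots}$, and loses a constant factor at any smaller exponent. We also admit training errors and obtain the corresponding optimal improvement of the PAC–Bayes–kl guarantee.

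## 1 Introduction

A prior over classifiers assigns a volume to *version space*, the set of classifiers that fit the training sample. The main theorem of Herbrich, Graepel and Campbell [16] turns this volume into an error guarantee for the majority vote over version space. The guarantee holds for every prior and every data distribution. We ask how small such a guarantee can be made.

The answer requires a change of classifier, because the constant $2$ of [16] is exact for the majority vote (Section 4.1). We keep the assumptions and the complexity measure, and construct a different classifier from the same prior. If version space has volume $2^{-k}$, its error is at most
$$\frac1\ell\left(\frac k2+\sqrt{\frac{kL}2}+L\right),$$
where $L$ is the confidence term. For $\ln k\ll L\ll k$, no learner can improve the constant in either of the first two terms. The full form of the bound is asymptotically optimal for all $L$, including $L$ of order $k$ and beyond.

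Section 2 reviews earlier bounds and Section 3 defines the classifier. Section 4 contains the main result and its applications. Section 5 admits training errors. The longer proofs are collected in the appendix.

The label set $\mathcal Y$ is finite, with at least two elements. The input space $\mathcal X$ is standard Borel. We identify it with a Borel subset of $(0,1)$, which fixes an order on it. A prior $P_{\mathcal H}$ is a probability measure on a set $\mathcal H$ of classifiers for which $(h,x)\mapsto h(x)$ is measurable. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and put $0^0=1$.

## 2 Approaches to Learning from a Prior

Let $S$ consist of $\ell$ independent examples from a distribution $P_{\mathcal D}$ on $\mathcal X\times\mathcal Y$. Let $R(h)=P_{\mathcal D}\{h(x)\ne y\}$, and let $\mathrm{err}_S(h)$ be the number of training errors of $h$. We write
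$$\mathcal V(S)=\{h\in\mathcal H:\mathrm{err}_S(h)=0\},\qquad \mathrm{vol}(S)=P_{\mathcal H}(\mathcal V(S)).$$
A learner may use random coins, but it returns one fixed classifier $\hat h:\mathcal X\to\mathcal Y$, not necessarily in $\mathcal H$. It sees no unlabelled inputs and does not know their distribution. Probabilities refer to both the sample and the coins.

### 2.1 PAC–Bayesian Analysis

Our starting point is Theorem 3 of [16], which builds on McAllester [20].

**Theorem 1 ([16]).** *For binary labels, any prior and any $P_{\mathcal D}$, with probability at least $1-\delta$ the majority vote over every measurable $\mathcal Q\subseteq\mathcal V(S)$ has generalisation error at most*
$$\frac2\ell\left(\ln\frac1{P_{\mathcal H}(\mathcal Q)}+\ln\frac1\delta+2\ln\ell+1\right).\tag{1}$$

The best choice is $\mathcal Q=\mathcal V(S)$, which gives the Bayesian classifier. The PAC–Bayes–kl theorem [22, 19] states that for $\ell\ge8$, with probability at least $1-\delta$, all distributions $Q$ on $\mathcal H$ satisfy
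$$\ell\,\mathrm{kl}\big(\mathbb E_Q\mathrm{err}_S/\ell\,\big\|\,\mathbb E_QR\big)\le \mathrm{KL}(Q\|P_{\mathcal H})+\ln(2\sqrt\ell/\delta).\tag{2}$$
This gives the constant $1$ in front of $\ln(1/\mathrm{vol}(S))/\ell$. The same constant holds for a single draw from the posterior [2, 5]. For a class of $N$ hypotheses it appears in the Occam bound [3], by which $\ln(N/\delta)/\varepsilon$ examples suffice for error $\varepsilon$.

Refined bounds for votes [11] use further statistics, such as the disagreement of the voters. Optimal learners for VC classes [12, 21] settle the rate only up to a constant factor.

### 2.2 Online Analysis

In binary online prediction, a randomised learner can keep its expected number of mistakes below $\frac12\log_2(1/\mathrm{vol}(S))$ [24, 6]; see also [14, 9]. Averaging over prefixes of the sample gives the same constant for the expected generalisation error. Selection on held-out data, in the manner of [18], preserves it when $\ln(1/\delta)$ is negligible against the volume term. The number $\frac12$ is therefore inherited from online learning. What is new here is the sharp second term, the exact trade-off between volume and confidence, and a learner that attains them.

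We use a second idea from this literature. Floyd and Warmuth [10] run an online learner on the sorted sample and predict at $x$ from the examples preceding $x$. This construction was analysed further in [25, 4, 13]. With at most $k$ mistakes, [4] gives the bound $2(k\ln4+\ln(1/\delta))/(\ell-2k)$.

## 3 Sweeping the Input Space

The classifier has parameters $c\in(0,1]$, $\beta\in[0,1)$ and $T>0$. The parameter $\beta$ admits training errors and will be zero in the applications of Section 4. Put
$$\lambda=2\left(1-\Big(\frac{1+\beta}2\Big)^c\right)\in(0,1],\qquad\alpha=1-\lambda.\tag{3}$$

A sample is *contradictory* if it contains the same input with two different labels. We set $Z_\beta(S)=0$ for such samples, and otherwise
$$Z_\beta(S)=\int\beta^{\mathrm{err}_S(h)}\,dP_{\mathcal H}(h).$$
Thus $Z_0=\mathrm{vol}$, and deleting examples never decreases $Z_\beta$.

The following lemma defines the tempered vote. Its limit as $c\to0$ is the prediction condition of [24, 6].

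**Lemma 1.** *For every probability vector $p$ on $\mathcal Y$ there is a probability vector $q$, depending continuously on $p$, such that*
$$\big(\beta+(1-\beta)p_y\big)^c\le\alpha+\lambda q_y\qquad\text{for all }y.\tag{4}$$

*Proof.* The function $f(t)=(\beta+(1-\beta)t)^c$ is increasing and concave. Hence any $j$ labels satisfy $\sum f(p_y)\le jf(1/j)$. The right side is concave in $j$, equals $1$ at $j=1$, and equals $1+\alpha$ at $j=2$. It is therefore at most $1+(j-1)\alpha$ at all positive integers.

Apply this to the labels with $f(p_y)>\alpha$. It shows that the numbers $(f(p_y)-\alpha)_+/\lambda$ sum to at most one. Share the remainder equally among all labels to obtain $q$. □

The **sweep classifier** is constructed in four steps.

1. Draw $n$ from the Poisson distribution of mean $T$ conditioned on $n\le\ell$, and keep the first $n$ examples $S'$. If $Z_\beta(S')=0$, return any fixed classifier. Otherwise let $z_i=(x_i,y_i)$, $i=1,\dots,r$, be the distinct examples of $S'$, with $x_1<\dots<x_r$. Put $x_0=0$ and $x_{r+1}=1$.

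2. For $i=1,\dots,r+1$, form the posterior with density proportional to $\beta^{\mathrm{err}_{(z_1,\dots,z_{i-1})}(h)}$. Let $p^{(i)}_y(x)$ be its probability of $h(x)=y$, and let $q^{(i)}(x)$ be given by Lemma 1. Cut $[0,1)$ into consecutive intervals of lengths $q^{(i)}_y(x)$. Given a coin $\xi_i\in[0,1)$, let $g_i(x)$ be the label whose interval contains $\xi_i$.

3. Draw the coins independently. For $i\le r$, the density of $\xi_i$ is proportional to $\alpha^{\mathbf 1[g_i(x_i)\ne y_i]}$. The last coin is uniform.

4. Return the classifier $h_\xi$ that equals $g_i$ on $(x_{i-1},x_i)$ and $y_i$ at $x_i$.

Let $M(\xi)$ be the number of $i\le r$ with $g_i(x_i)\ne y_i$. The coins have joint density $\alpha^{M(\xi)}/W$, where by (4)
$$W=\prod_{i=1}^r\big(\alpha+\lambda q^{(i)}_{y_i}(x_i)\big)\ge\prod_{i=1}^r\big(\beta+(1-\beta)p^{(i)}_{y_i}(x_i)\big)^c=Z_\beta(z_1,\dots,z_r)^c\ge Z_\beta(S')^c.\tag{5}$$

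Each unseen input is judged by exactly one posterior. There is thus no need to average, vote or select among a sequence of classifiers, which is where the usual online-to-batch conversions lose accuracy.

## 4 Bounds on the Generalisation Error

A *Poisson sample* consists of $\mathrm{Poi}(T)$ independent examples from $P_{\mathcal D}$. Our analysis rests on the following lemma, proved in Appendix A.1. It allows arbitrary atoms and label noise.

**Lemma 2.** *For every fixed sequence of coins $\xi$ and a Poisson sample $S'$,*
$$\mathbb E\Big[\mathbf 1[Z_\beta(S')>0]\,\alpha^{M(\xi)}e^{\lambda TR(h_\xi)}\Big]\le1 .$$

**Theorem 2.** *For any prior and any $P_{\mathcal D}$, the sweep classifier $\hat h$ satisfies*
$$\mathbb E\big[Z_\beta(S)^c\,e^{\lambda TR(\hat h)}\big]\le\frac1{\Pr(\mathrm{Poi}(T)\le\ell)}.\tag{6}$$
*In particular, for $v>0$ and $\varepsilon\ge0$, the probability that both $R(\hat h)\ge\varepsilon$ and $Z_\beta(S)\ge v$ is at most*
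$$2\,v^{-c}e^{-\lambda\varepsilon\ell}\qquad\text{if }T=\ell,\tag{7}$$
$$e\sqrt\ell\;v^{-c}(1-\lambda\varepsilon)^\ell\qquad\text{if }\varepsilon<1\text{ and }T=\ell/(1-\lambda\varepsilon).\tag{8}$$

*Proof.* First let $S'$ be an unconditioned Poisson sample. By (5),
$$Z_\beta(S')^c\,\mathbb E\big[e^{\lambda TR(\hat h)}\,\big|\,S'\big]\le\mathbf 1[Z_\beta(S')>0]\int\alpha^{M(\xi)}e^{\lambda TR(h_\xi)}\,d\xi ,$$
where the integral is over uniform coins. The right side has expectation at most one by Lemma 2 and Tonelli's theorem. Conditioning on $n\le\ell$ costs at most the factor in (6), and then $Z_\beta(S)\le Z_\beta(S')$. This proves (6).

Both tail bounds follow from Markov's inequality. For (7), use $\Pr(\mathrm{Poi}(\ell)\le\ell)\ge\frac12$ [23]. For (8), use $\ell!\le e\sqrt\ell(\ell/e)^\ell$ and $T-\ell=\lambda\varepsilon T$, which give
$$\Pr(\mathrm{Poi}(T)=\ell)\ge \frac{e^{-\lambda\varepsilon T}(1-\lambda\varepsilon)^{-\ell}}{e\sqrt\ell}.\qquad\square$$

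For the rest of this section $\beta=0$, so that $\lambda=\lambda_c=2(1-2^{-c})$.

**Definition 1.** For $k,L>0$ let
$$\psi(k,L)=\min_{0<c\le1}\frac{ck\ln2+L}{\lambda_c}.$$

With $y=2^c$ the objective is $y(k\ln y+L)/(2(y-1))$. Its derivative has the sign of $k(y-1-\ln y)-L$. Therefore
$$\psi(k,L)=\begin{cases}ky/2,\ \text{ where }y>1\text{ solves }y-1-\ln y=L/k,& L\le(1-\ln2)k,\\[2pt] k\ln2+L,&L\ge(1-\ln2)k.\end{cases}\tag{9}$$
In the first case $1+s\le y\le1+s+s^2/2$ with $s=\sqrt{2L/k}$. This and a direct check of the second case give
$$\frac k2+\sqrt{\frac{kL}2}\le\psi(k,L)\le\frac k2+\sqrt{\frac{kL}2}+L.\tag{10}$$

The main result can now be stated.

**Theorem 3.** *For any prior, any $\ell$ and any $\delta\in(0,1)$ there is a learner with the following property. For every $P_{\mathcal D}$, with probability at least $1-\delta$, if $\mathrm{vol}(S)>0$ then*
$$R(\hat h)\le\frac{\psi(k,L_k)}\ell,\qquad k=\max\Big\{1,\Big\lceil\log_2\frac1{\mathrm{vol}(S)}\Big\rceil\Big\},\quad L_k=\ln\frac{2k(k+1)}\delta.$$
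*A deterministic learner achieves the same with $L_k=\ln(C\ell^5k(k+1)/\delta)$, where $C$ is an absolute constant.*

*Proof.* For each integer $k\ge1$, let $\hat h_k$ be the sweep classifier with $T=\ell$ and the value of $c$ that attains $\psi(k,L_k)$. By (7),
$$\Pr\big(R(\hat h_k)\ge\psi(k,L_k)/\ell,\ \mathrm{vol}(S)\ge2^{-k}\big)\le2e^{-L_k}=\frac\delta{k(k+1)}.$$
These bounds sum to $\delta$. Return $\hat h_k$ for the observed $k$. Appendix A.2 removes the coins. □

To compare with Theorem 1, put $K=\ln(1/\mathrm{vol}(S))$. The choice $c=1$ gives $\psi(k,L_k)\le K+\ln(4k(k+1)/\delta)$. If (1) is below one, then $k+1\le\ell/(2\ln2)$, so $4k(k+1)\le e\ell^2$. **The first bound of Theorem 3 is thus at most half of (1), for every $\mathcal Q$ for which (1) is nontrivial.**

When the volume term dominates, the coefficient of $K/\ell$ is $1/(2\ln2)\approx0.72$. It is $2$ in (1) and $1$ in (2). For $\ell=60000$, $\mathrm{vol}(S)=2^{-2000}$ and $\delta=0.05$, the bounds (1), (2) and Theorem 3 give $4.7\%$, $2.3\%$ and $1.9\%$. For small $k$, the term $\ln(2k(k+1))$ can outweigh the gain over (2).

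### 4.1 Application to the Classical Bayesian Classifier

The majority vote cannot satisfy Theorem 3. We show this with a coupon collector example of the kind used against consistent learners in [1].

**Proposition 1.** *For every $A<2$ there is a sequence of finite classes with uniform priors, realisable distributions and sample sizes $\ell\to\infty$ along which, with probability tending to one, the error of the Bayesian classifier exceeds $A\ln(1/\mathrm{vol}(S))/\ell$ by a fixed positive amount.*

*Proof.* Fix an integer $u\ge1$ and $\tau\in(0,1)$, and put $\rho=(1+\tau)e^{-u}/2$. Let inputs be uniform on $n$ points, let all labels be $+1$, and take $\ell=un$. The class consists of the constant $+1$ and all classifiers with exactly $b=\lceil\rho n\rceil$ negative points.

The number $U$ of unseen points satisfies $U/n\to e^{-u}$ in probability. Each unseen point is labelled $-1$ by $\frac bU\binom Ub$ of the $\binom Ub+1$ members of version space. This fraction tends to $(1+\tau)/2$, so the error of the vote tends to $e^{-u}$. On the other hand,
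$$\frac1\ell\ln\frac1{\mathrm{vol}(S)}\le\frac{\ln|\mathcal H|}\ell\le\frac{\rho\ln(e/\rho)}u+o(1)\le\frac{(1+\tau)(u+2)}{2u}\,e^{-u}+o(1).$$
Take $u$ large and $\tau$ small. □

### 4.2 Application to Finite Classes

Optimising (8) leads to the quantity
$$B(k,\varepsilon)=\inf_{0<c\le1}2^{ck}(1-\lambda_c\varepsilon)^\ell\le1.$$
The next theorem shows that no learner has an essentially smaller failure probability. Its proof combines the rare-region construction of [8] with the standard Parseval bound for parities.

**Theorem 4.** *Let $\ell,j,t\ge1$ be integers and $0<\varepsilon\le\frac12$. There is a class of $2^{j+2t+2}$ classifiers such that every learner, for some input distribution and some target in the class, satisfies*
$$\Pr\big(R(\hat h)>(1-2^{-t})\varepsilon\big)\ge\frac{B(j,\varepsilon)}{12\sqrt j}.$$
*If $j\ge2\varepsilon\ell$, the right side can be replaced by $\frac14$.*

*Proof.* Let $d=j+2t+1$ and $\mathcal X=\mathbb F_2^d\cup\{\star,\circ\}$. A member of the class is a parity $x\mapsto(-1)^{v\cdot x}$ on $\mathbb F_2^d$, has either sign at $\star$, and equals $+1$ at $\circ$. Spread mass $a>0$ uniformly on $\mathbb F_2^d$, put mass $b=\varepsilon-a/2\ge0$ on $\star$, and put the rest on $\circ$. Draw the target uniformly.

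Let $E$ be the event that the sample avoids $\star$ and has at most $j$ examples in $\mathbb F_2^d$. Condition on such a sample and on the learner's coins. The parity is then uniform among at least $2^{2t+1}$ candidates.

Regard any output label other than $\pm1$ as $0$. By Parseval's identity, at most $4^t$ parities have correlation at least $2^{-t}$ with $\hat h$. So with probability at least $\frac12$, the error on $\mathbb F_2^d$ exceeds $(1-2^{-t})a/2$. Independently, $\hat h$ is wrong at $\star$ with probability at least $\frac12$. The failure probability, averaged over targets, is therefore at least $\Pr(E)/4$, and at least $\Pr(E)/2$ if $b=0$.

If $j\ge2\varepsilon\ell$, take $a=2\varepsilon$. A binomial median is at most the mean rounded up [17], so $\Pr(E)\ge\frac12$ and we are done.

Otherwise put $\theta=j/\ell<2\varepsilon$ and choose as follows.

- If $\theta\ge\varepsilon/(1-\varepsilon)$, take $a=2\varepsilon$ and $s=\frac{\theta(1-a)}{a(1-\theta)}\in[\frac12,1)$.
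- If $\theta<\varepsilon/(1-\varepsilon)$, take $a=2\theta(1-\varepsilon)$ and $s=\frac12$.

Define $c$ by $2^{-c}=s$ and put $w=1-\lambda_c\varepsilon$. In both cases $a=\theta w/s$ and $1-a-b=(1-\theta)w$. Hence
$$\Pr(E)\ge\binom\ell j\theta^j(1-\theta)^{\ell-j}\,2^{cj}w^\ell\ge\frac{B(j,\varepsilon)}{\sqrt{8j}}.$$
The last step uses $\binom\ell j\theta^j(1-\theta)^{\ell-j}\ge(8\ell\theta(1-\theta))^{-1/2}$ [7, Lemma 17.5.1]. □

Let $\ell^*(N,\varepsilon,\delta)$ be the least positive sample size at which every class of at most $N$ classifiers has a learner with $\Pr(R(\hat h)>\varepsilon)\le\delta$, for all input distributions and all targets in the class. Theorems 2 and 4 determine it asymptotically (see Appendix B.1).

**Corollary 1.** *Put $k=\log_2N$ and $L=\ln(1/\delta)$, and fix $\varepsilon_0<\frac12$. As $N\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$ and $0<\delta<\frac14$,*
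$$\ell^*(N,\varepsilon,\delta)=(1+o(1))\inf_{0<c\le1}\frac{c\ln N+L}{-\ln(1-\lambda_c\varepsilon)}.\tag{11}$$
*If moreover $\varepsilon\le1/k$, $L/\ln k\to\infty$ and $L/k\to0$, then*
$$\varepsilon\,\ell^*(N,\varepsilon,\delta)=\frac k2+(1+o(1))\sqrt{\frac{kL}2}.$$

For $\varepsilon\to0$, the right side of (11) is $(1+o(1))\psi(k,L)/\varepsilon$. Suppose $\delta=N^{-\gamma}$ with $\gamma>0$ fixed. By (9), the Occam bound is then asymptotically optimal if and only if $\gamma\ge1/\ln2-1=0.4426\ldots$

### 4.3 Application to Kernel Classifiers

Theorem 3 applies to the uniform prior on unit weight vectors used in [16]. The lower bound also holds for this prior when the dimension is unrestricted.

In the proof of Theorem 4, replace $\mathbb F_2^d$, $\star$ and $\circ$ by $n+2$ orthonormal vectors, $n>j$, and give them independent uniform target labels. Every such labelling is linearly separable. By symmetry each distinct training input halves the volume, so $\mathrm{vol}(S)\ge2^{-j-1}$ on $E$. With conditional probability at least $\frac12$, the learner errs on at least half of the unseen inputs among the first $n$. The same calculation then gives a target for which
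$$\Pr\big(R(\hat h)\ge(1-j/n)\varepsilon,\ \mathrm{vol}(S)\ge2^{-j-1}\big)\ge\frac{B(j,\varepsilon)}{12\sqrt j}.$$

## 5 Sweeping with Soft Boundaries

With $\beta>0$ the sweep classifier competes with the PAC–Bayesian bounds of all posteriors at once.

**Definition 2.** A pair of integers $k\ge1$, $m\ge0$ *explains* $S$ if some distribution $Q$ has $\mathrm{KL}(Q\|P_{\mathcal H})\le k\ln2$ and $\mathbb E_Q\mathrm{err}_S\le m$. With $\lambda$ as in (3), let
$$B(k,m,\varepsilon)=\inf_{0<c\le1,\ 0\le\beta<1}\big(2^k\beta^{-m}\big)^c(1-\lambda\varepsilon)^\ell,\tag{12}$$
where $\beta=0$ is allowed only for $m=0$.

**Theorem 5.** *Put*
$$\delta_k=\frac{\delta}{6\sqrt\ell(\ell+1)k(k+1)},\qquad\varepsilon_{k,m}=\sup\{\varepsilon\in[0,1]:B(k,m,\varepsilon)\ge\delta_k\}.$$
*For any prior there is a learner such that, for every $P_{\mathcal D}$, the following holds with probability at least $1-\delta$. If $S$ is not contradictory, then $R(\hat h)\le\varepsilon_{k,m}$ for every pair $(k,m)$ with $m\le\ell$ that explains $S$.*

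*Proof.* If $(k,m)$ explains a non-contradictory sample, Jensen's inequality gives $Z_\beta(S)\ge2^{-k}\beta^m$.

For each pair with $\varepsilon_{k,m}<1$, choose $\varepsilon'\in(\varepsilon_{k,m},1)$ with $(1-\varepsilon_{k,m})^\ell\le2(1-\varepsilon')^\ell$. Some $(c,\beta)$ makes the expression in (12) smaller than $\delta_k$ at $\varepsilon'$, and hence at most $2\delta_k$ at $\varepsilon_{k,m}$.

Use these parameters in (8). The probability that the pair explains a non-contradictory sample while its classifier has error at least $\varepsilon_{k,m}$ is at most $2e\sqrt\ell\,\delta_k$. These bounds sum to at most $\delta$. Return the classifier of the explaining pair with the smallest $\varepsilon_{k,m}$, or any classifier if no such value is below one. The minimum exists because $\varepsilon_{k,m}$ is nondecreasing in $k$. □

Samples are almost surely non-contradictory if the labels are a function of the inputs, or if the inputs have no atoms. In the remaining case one can append an independent uniform coordinate to every input. The result is then a stochastic classifier, as in (2).

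The choice $c=1$ in (12) gives $2^k\exp(-\ell\,\mathrm{kl}(m/\ell\,\|\,\varepsilon))$ for $m<\varepsilon\ell$. Theorem 5 therefore recovers the upper bound in (2), up to rounding and logarithmic terms.

To see the gain from $c<1$, let $j^*>2m$ solve
$$j^*\,\mathrm{kl}\big(m/j^*\,\big\|\,\tfrac12\big)=k\ln2.\tag{13}$$
At $\beta=m/(j^*-m)$, the expression in (12) equals $s^{-j^*}(1-2\varepsilon(1-s))^\ell$ with $s=((1+\beta)/2)^c$. For small $c$ this is below one as soon as $\varepsilon\ell>j^*/2$, which is the online mistake bound of [24, 6]. With $K=k\ln2$ and $K\ll m\ll\ell$, this threshold is $m+(1+o(1))\sqrt{mK}$. The threshold of (2) is $m+(1+o(1))\sqrt{2mK}$. In this regime the relative entropy is effectively halved.

The function (12) is optimal up to a factor polynomial in $\ell$ and a constant shift of $k$ and $m$. This is the content of the next theorem, proved in Appendix B.2.

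**Theorem 6.** *For all $\ell,k\ge1$, $m\ge0$ and $0<\varepsilon\le\frac12$ there are a prior and a distribution under which every classifier has error at least $\varepsilon$, although with probability at least $B(k,m,\varepsilon)/(4(\ell+1)^3)$ the training inputs are distinct and $(k+2,m+3)$ explains $S$.*

## 6 Discussion and Conclusion

When the volume term dominates and errors are small, the worst-case coefficient of $\ln(1/\mathrm{vol})/\ell$ is $2$ for the Bayesian classifier and $1/(2\ln2)$ for the best learner. As the required confidence grows, the optimal exponent $c$ rises to one, and the Occam and PAC–Bayesian guarantees become optimal.

Optimality here means the worst case over priors and distributions, among guarantees expressed through the volume, or through relative entropy and training error. A particular prior may allow better bounds in other quantities. The sweep classifier generally lies outside $\mathcal H$, and our analysis assumes exact posterior votes. We leave open whether a single kernel classifier can attain the same guarantee.

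## A Analysis of the Sweep

### A.1 Proof of Lemma 2

Let $\nu=TP_{\mathcal D}$, $u(z)=\nu(\{z\})$ and $U(x)=\sum_yu(x,y)$. Put $\kappa(z)=(e^{u(z)}-1)/u(z)$, with value one if $u(z)=0$. For a classifier $g$ and $z=(x,y)$ define
$$\mu_g(A)=\int_{A\times\mathcal Y}\alpha^{\mathbf 1[g(x)\ne y]}\,d\nu,\qquad w_g(z)=\alpha^{\mathbf 1[g(x)\ne y]}\,\kappa(z)\,e^{-\alpha U(x)-\lambda u(z)}.$$
Then $\mu_g(\mathcal X)=T-\lambda TR(g)$ and $\mu_g\{x\}=\alpha U(x)+\lambda u(x,g(x))$. We write $\mu_g(a,b)$ for the mass of an open interval.

*One step.* We claim that for every $g$ and every $a\in[0,1)$,
$$e^{-\mu_g(a,1)}+\int_{x>a}e^{-\mu_g(a,x)}w_g(z)\,d\nu(z)\le1.\tag{14}$$
The quantile transform applied to $\int_0^{\mu_g(a,1)}e^{-s}ds$ gives
$$1-e^{-\mu_g(a,1)}=\int_{x>a}e^{-\mu_g(a,x)}\,\frac{1-e^{-\mu_g\{x\}}}{\mu_g\{x\}}\,d\mu_g(x),$$
where the quotient is one if $\mu_g\{x\}=0$. On $\{U=0\}$ this integral agrees with the one in (14). It remains to compare them at each of the countably many $x$ with $U(x)>0$.

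Write $u_y=u(x,y)$, $u_0=u_{g(x)}$ and $U=U(x)$. Convexity gives $e^{\lambda u}\le\lambda e^u+\alpha$, which is equivalent to $\alpha e^{-\lambda u}(e^u-1)\le e^{\alpha u}-1$. Therefore
$$\begin{aligned}\sum_yw_g(x,y)u_y&=e^{-\alpha U}\Big[e^{-\lambda u_0}(e^{u_0}-1)+\sum_{y\ne g(x)}\alpha e^{-\lambda u_y}(e^{u_y}-1)\Big]\\&\le e^{-\alpha U}\Big[1+\sum_y(e^{\alpha u_y}-1)-e^{-\lambda u_0}\Big]\\&\le1-e^{-\alpha U-\lambda u_0}=1-e^{-\mu_g\{x\}}.\end{aligned}$$
The last inequality uses $1+\sum_y(e^{\alpha u_y}-1)\le\prod_ye^{\alpha u_y}$. This proves (14).

*Iteration.* On sequences of length $n$, a Poisson sample has law $e^{-T}\nu^{\otimes n}/n!$. Consider non-contradictory samples whose sorted distinct examples $z_1,\dots,z_r$ have multiplicities $n_1,\dots,n_r$. They contribute the measure
$$e^{-T}\prod_i\frac{u(z_i)^{n_i-1}}{n_i!}\,d\nu(z_i).$$
Summing over the multiplicities gives $e^{-T}\prod_i\kappa(z_i)\,d\nu(z_i)$ on $\{x_1<\dots<x_r\}$. Moreover,
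$$T-\lambda TR(h_\xi)=\sum_{i=1}^{r+1}\mu_{g_i}(x_{i-1},x_i)+\sum_{i=1}^r\big(\alpha U(x_i)+\lambda u(z_i)\big).$$
Let $g_i$ be a fixed classifier whenever its posterior is undefined. The expectation in the lemma is then at most $\sum_{r\ge0}A_r$, where
$$A_r=\int_{x_1<\dots<x_r}e^{-\mu_{g_{r+1}}(x_r,1)}\prod_{i=1}^re^{-\mu_{g_i}(x_{i-1},x_i)}w_{g_i}(z_i)\,d\nu(z_i).$$
Let $G_r$ be the same integral without the first factor, so that $G_0=1$. For fixed coins, $g_{r+1}$ depends only on $z_1,\dots,z_r$. Hence (14) with $a=x_r$ gives $A_r+G_{r+1}\le G_r$. Summing over $r$ yields $\sum_rA_r\le1$. □

### A.2 Removing the Coins

Assume $\ell\ge2$, since otherwise the claim is trivial for $C\ge e$. Fix $c$, take $\beta=0$, and sweep the whole sample. Lemma 2 with $T=\ell$, restricted to samples of size $\ell$, gives for each fixed $\xi\in[0,1)^{\ell+1}$
$$\mathbb E\big[\mathbf 1[\mathrm{vol}(S)>0]\,\alpha^{M(\xi)}e^{\lambda\ell R(h_\xi)}\big]\le e\sqrt\ell.\tag{15}$$

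For any sample, the set $\{\xi:M(\xi)\le j\}$ consists of those $\xi$ that violate at most $j$ of $\ell$ conditions $\xi_i\in I_i$, where the $I_i$ are intervals. Such sets have at most $(\ell+1)(n+1)^{2\ell}$ traces on $n$ points. Their VC dimension is therefore $D=O(\ell\ln\ell)$. By the $\varepsilon$-net theorem [15], for each integer $t\ge1$ there is a set $\mathcal N_t$ of $O(Dt2^t)$ points meeting every such set of Lebesgue measure at least $2^{-t}$. These nets are fixed in advance.

The learner maximises $2^{-t}\alpha^{M(\xi)}$ over $t\le3\ell$ and $\xi\in\mathcal N_t$, and returns $h_\xi$.

Suppose $\mathrm{vol}(S)^c\ge e^{-\ell}$. By (5), some $j\le\ell$ satisfies
$$\alpha^j\,\mathrm{Leb}\{M\le j\}\ge\frac{\mathrm{vol}(S)^c}{\ell+1}.$$
The least $t\ge1$ with $2^{-t}\le\mathrm{Leb}\{M\le j\}$ is at most $3\ell$, and $\mathcal N_t$ meets this set. The maximum is thus at least $\mathrm{vol}(S)^c/(2(\ell+1))$. Bounding the chosen term by the sum over all candidates and using (15),
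$$\mathbb E\big[\mathbf 1[\mathrm{vol}(S)^c\ge e^{-\ell}]\,\mathrm{vol}(S)^ce^{\lambda\ell R(\hat h)}\big]\le2(\ell+1)e\sqrt\ell\sum_{t\le3\ell}2^{-t}|\mathcal N_t|\le C\ell^5.$$
Now repeat the proof of Theorem 3 with $C\ell^5$ in place of $2$. If $\mathrm{vol}(S)^c<e^{-\ell}$ for the selected $c$, then $\psi(k,L_k)\ge ck\ln2>\ell$ and the bound holds trivially. □

## B Remaining Proofs

### B.1 Proof of Corollary 1

Write $\varphi_\varepsilon(c)=-\ln(1-\lambda_c\varepsilon)$, let $\Psi$ be the infimum in (11), and put $\sigma=k^{-1/4}$. The function $\varphi_\varepsilon$ is increasing and concave, with slope $2\varepsilon\ln2$ at zero. It satisfies
$$c\varepsilon\le\lambda_c\varepsilon\le\varphi_\varepsilon(c)\le\frac{\lambda_c\varepsilon}{1-\varepsilon}.$$
Hence $\varphi_\varepsilon(c)=(1+O(\sigma))\,2c\varepsilon\ln2$ for $c\le\sigma$. Restricting the infimum to $c\ge\sigma$ therefore changes it by a factor $1+O(\sigma)$.

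*Upper bound.* Use the uniform prior, so that $\mathrm{vol}(S)\ge1/N$. Take the best $c\ge\sigma$ and put
$$A=c\ln N+L\ge k^{3/4}\ln2,\qquad \ell=\lceil(1+\sigma)A/\varphi_\varepsilon(c)\rceil=(1+o(1))\Psi.$$
If $\varepsilon\le1/k$, then $\lambda_c\varepsilon\ell\ge(1-1/k)(1+\sigma)A\ge A+\ln2$ for large $k$, so (7) is at most $\delta$.

If $\varepsilon>1/k$, then $\varphi_\varepsilon(c)\ge k^{-5/4}$ and $\ln\ell=O(\ln A)$, while $\sigma A=\Omega(A^{2/3})$. Thus $\ell\varphi_\varepsilon(c)\ge A+\ln(e\sqrt\ell)$ for large $k$, so (8) is at most $\delta$.

*Lower bound.* Apply Theorem 4 with $\ell=\ell^*$, $t=\lceil\log_2k\rceil$, $j=\lfloor k\rfloor-2t-2$ and error level $\varepsilon'=\varepsilon/(1-2^{-t})$, which is at most $\frac12$ for large $k$. Since $\delta<\frac14$, we get $\ell^*>j/(2\varepsilon')$. We also get $B(j,\varepsilon')\le12\sqrt j\,\delta$, so some $c$ satisfies
$$\ell^*\varphi_{\varepsilon'}(c)\ge cj\ln2+L',\qquad L'=L-\ln(13\sqrt j).\tag{16}$$
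Here $\varphi_{\varepsilon'}=(1+O(1/k))\varphi_\varepsilon$ uniformly.

If $L\ge\sqrt k$, then (16) gives $\ell^*\ge(1-o(1))\Psi$. If $L<\sqrt k$, the choice $c=\sigma$ gives $\Psi\le(1+o(1))k/(2\varepsilon)$, and the bound $\ell^*>j/(2\varepsilon')$ suffices. This proves (11).

*Second order.* Under the additional assumptions, (16) and (7) give
$$(1-O(1/k))\,\psi(j,L')\le\varepsilon\ell^*\le\psi(k,L+\ln2)+\varepsilon.$$
Since $j=k-O(\ln k)$ and $L'=(1-o(1))L$, the claim follows from (10). □

### B.2 Proof of Theorem 6

*Construction.* The input space consists of two blocks of $\ell^2$ points each. The prior assigns independent uniform signs on the first block and $+1$ on the second. Let $0<a\le2\varepsilon$ and $b=\varepsilon-a/2$. An example is of one of three kinds, and is uniform within its block:

1. with probability $a$, it lies in the first block and has a fair random label;
2. with probability $b$, it lies in the second block and has label $-1$;
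3. with probability $1-a-b\ge b$, it lies in the second block and has label $+1$.

Every classifier has error at least $a/2+b=\varepsilon$. Given the counts $n_1,n_2,n_3$ of the three kinds, all inputs are distinct with probability at least $\frac12$. In that case let $Q$ contradict each observed label in the first block independently with probability $\eta$, and follow the prior elsewhere. With $d(\eta)=\mathrm{kl}(\eta\|\frac12)$,
$$\mathrm{KL}(Q\|P_{\mathcal H})=n_1d(\eta),\qquad\mathbb E_Q\mathrm{err}_S=n_1\eta+n_2.\tag{17}$$

*Parameters.* Let $j^*$ solve (13) and put $\eta^*=m/j^*$. If $j^*\ge2\varepsilon\ell$, take $a=2\varepsilon$ and $\eta=\eta^*$. Then $n_1\le j^*+1$ with probability at least $\frac12$, and (17) proves the claim.

Assume now $j^*<2\varepsilon\ell$. Define
$$s_\eta=\frac1{2(1-\eta)},\qquad w(s)=1-2\varepsilon(1-s),\qquad J(s)=\frac{2\varepsilon\ell s}{w(s)}.$$

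- If $J(s_{\eta^*})\le j^*$, take $\eta=\eta^*$ and $a=2\varepsilon$. Choose $s\in[s_\eta,1)$ with $J(s)=j^*$, and define $c\in(0,1]$ by $s_\eta^c=s$.
- Otherwise choose $\eta\le\eta^*$ with $\eta J(s_\eta)=m$, and take $s=s_\eta$ and $c=1$. Then $J(s)\ge j^*$, so $J(s)d(\eta)\ge k\ln2$. We can therefore choose $a\le2\varepsilon$ with $\ell as\,d(\eta)/w(s)=k\ln2$.

Put $\beta=\eta/(1-\eta)$ and $w=w(s)$. Then $s_\eta=(1+\beta)/2$ and $w=1-\lambda\varepsilon$. In both cases $(p_1,p_2,p_3)=(as,\ b\beta,\ 1-a-b)/w$ is a probability vector, and
$$\ell p_1d(\eta)=k\ln2,\qquad\ell(p_1\eta+p_2)=m,\qquad s^{-\ell p_1}\beta^{-\ell p_2}=(2^k\beta^{-m})^c.\tag{18}$$
The last equation follows from the identity $e^{d(\eta)}\beta^{-\eta}=1/s_\eta$.

*Change of measure.* Let $(n_1,n_2,n_3)$ be a mode of the multinomial distribution with $\ell$ trials and probabilities $p_i$. Its probability is at least $(\ell+1)^{-2}$. Moving one count cannot increase this probability, so $p_jn_i\le p_i(n_j+1)$ for $i\ne j$. Summing over either index gives
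$$\ell p_i-1\le n_i\le\ell p_i+2.$$
By (17) and (18), any sample with these counts and distinct inputs is explained by $(k+2,m+3)$.

Under the true distribution, the probability of these counts is multiplied by $w^\ell s^{-n_1}\beta^{-n_2}$. We have $s\ge\frac12$. If $p_2=0$, then $n_2=0$. If $p_2>0$, then $m\ge1$ and $\beta=mw/(\varepsilon\ell)\ge1/\ell$. By (18), the multiplier is thus at least $B(k,m,\varepsilon)/(2\ell)$. Including the factor $\frac12$ for distinct inputs completes the proof. □
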